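\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{Forsythe's conjecture for band spectra: true without a gap,\\ false in general already for the method of ellipcenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\par{\textbf{Abstract.}} On a strongly convex quadratic, the Method of Ellipcenters (ME) is conjugate gradient restarted every $s=2$ steps. Forsythe conjectured that the normalized gradients of such methods settle into a two-cycle. In finite dimension this is now known to hold exactly when $s\le 3$. We study the conjecture in Hilbert space, where it concerns the spectral measures of the gradients, and find a different answer. Let $K$ be a finite union of nondegenerate compact intervals. We prove that the conjecture holds for every $s$ and every initial gradient with spectral support $K$ if and only if $K$ is a single interval. In that case, no such run is asymptotically more than twice as fast as the Chebyshev bound predicts. For ME we give an explicit number $\chi(K)$ such that the conjecture holds if $\chi(K)>2$ and fails if $\chi(K)<2$. For every $s\ge2$ it fails on some $K$. In our counterexamples the spectral mass swings forever between the two sides of a gap, and this persists under small Lipschitz reweightings of the initial spectral density.

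\section{Introduction}

This paper concerns the long-run behaviour of the Method of Ellipcenters (ME) \cite{ME} on very large quadratic problems. From $x^k$, ME follows the negative gradient to a second point $y^k$ of the same level set. The gradients at these two points span a plane through $x^k$, which cuts the level set in an ellipse, and the center of this ellipse is $x^{k+1}$. In \cite{ME}, the method is tested on diagonal matrices with up to a million random entries, and its complexity is left as a question. Later work treats strongly convex functions, relaxation and momentum \cite{ME2,ME3,Bello}. As their size grows, random diagonal problems tend to a problem with continuous spectrum, and we work directly in this limit.

On quadratics, ME is the case $s=2$ of the optimum $s$-gradient method, that is, of conjugate gradient restarted every $s$ steps. Forsythe \cite{For} conjectured in 1968 that its normalized gradients converge along even and along odd iterations. Akaike \cite{Aka} had proved this for $s=1$. In finite dimension the question was settled in 2026. Proofs for $s=2$ are in \cite{CST1,Peng}, see also \cite{FLLT}, and Colbrook, Stepaniants and Townsend \cite{CST2} show that the conjecture holds for $s\le3$ and fails for $s\ge4$.

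With continuous spectrum, the right object is the spectral measure $\nu_k$ of the normalized gradient. We say that a run has the \emph{Forsythe property} if $\nu_{2k}$ and $\nu_{2k+1}$ converge weakly. In finite dimension this is equivalent to Forsythe's statement. Pronzato, Wynn and Zhigljavsky proved the property in Hilbert space for $s=1$ \cite{PWZ1}, and studied the dynamics of $\nu_k$ for general $s$ in \cite{PWZ2}. To our knowledge, the Hilbert space problem was open for $s=2,3$, and for operators with continuous spectrum it was open for all $s\ge2$.

We call a finite union of nondegenerate compact intervals in $(0,\infty)$ a \emph{band set}. Its \emph{gaps} are the bounded components of its complement. For runs in which the support of $\nu_0$ is a band set $K$, we prove the following.
\begin{itemize}
\item If $K$ has no gap, every run has the Forsythe property, for every $s$. This includes the values $s\ge4$ for which the finite-dimensional conjecture is false. The asymptotic convergence exponent of every run is then known up to a factor of two.
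\item If $K$ has a gap, then for infinitely many $s$ some runs do not have the property.
\item For ME, an explicit ratio $\chi(K)$ decides the question, except in the borderline case $\chi(K)=2$. For instance, the property can fail whenever $K$ consists of two disjoint intervals of equal length.
\item For each $s\ge2$ the property fails on some $K$. Thus steepest descent is the only member of the family that always has it in Hilbert space.
\end{itemize}

The positive results are short, and the main work lies in the negative ones. A gap can create a whole segment of two-cycles, which differ in how the mass is shared between the two ends of the gap. Near this segment the method moves like a particle with inertia. The slow concentration of $\nu_k$ at the extreme points of $K$ exerts a force on the particle, and we show that this force can be restoring. The force fades, but the energy of the particle fades fast enough to keep it trapped. We prove this with a discrete form of the classical adiabatic invariant \cite{Arn}.

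Section \ref{sec:method} describes the method and its basic identities. Section \ref{sec:conv} contains the positive results and Section \ref{sec:osc} the negative ones. Section \ref{sec:large} returns to large matrices, and Section \ref{sec:end} lists what remains open.

All polynomials below have bounded degree, and $\|\cdot\|$ is any fixed norm on their coefficients. The letter $q$ always denotes a polynomial of degree less than $s$, and $T_s$ is the Chebyshev polynomial. We write $u\asymp v$ if $u/v$ lies between two positive constants.

\section{Method of ellipcenters in Hilbert space}\label{sec:method}

\subsection{Algorithm}

Let $A$ be a bounded self-adjoint operator on a real Hilbert space, with spectrum in $(0,\infty)$. Let $f(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle$ and $g^k=\nabla f(x^k)$. The auxiliary point $y^k=x^k-t_kg^k$ of ME has gradient $g^k-t_kAg^k$, and the center of the ellipse minimizes $f$ on its plane \cite{ME}. Hence ME is the case $s=2$ of
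\[
x^{k+1}=\operatorname{argmin}\big\{f(x):x\in x^k+\operatorname{span}\{g^k,Ag^k,\dots,A^{s-1}g^k\}\big\}.
\]
Define $\nu_k$ by $\int\psi\,d\nu_k=\langle g^k,\psi(A)g^k\rangle/\|g^k\|^2$. We assume that the support $K$ of $\nu_0$ is a band set, and put $\mu=\min K$ and $L=\max K$. Let $P_k$ be the monic orthogonal polynomial of degree $s$ for $\nu_k$. Its zeros lie in $(\mu,L)$. The optimality conditions give $g^{k+1}=P_k(A)g^k/P_k(0)$, so that
\begin{equation}\label{dyn}
\nu_{k+1}=\frac{P_k^2}{h_k}\,\nu_k,\qquad h_k=\int P_k^2\,d\nu_k .
\end{equation}
Every probability density on $K$ occurs as $\nu_0$: let $A$ be multiplication by $\la$ on $L^2(K)$, and let $g^0$ be the square root of the density.

\subsection{Properties of the algorithm}

Put $\ph_k=P_kP_{k+1}/h_k-1$ and $\delta_k=h_{k+1}/h_k-1$. In the next lemma, the monotonicity of $h_k$ is classical \cite{For,PWZ2}. The double orthogonality argument and the convergence of the polynomials are, in finite dimension, due to \cite{CST2}. We give the proof to show that the dimension plays no role.

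\begin{lemma}\label{lem:basic}
We have $\nu_{k+2}=(1+\ph_k)^2\nu_k/(1+\delta_k)$ and
\begin{gather}
\int\ph_k\,d\nu_k=0,\qquad\int qP_k\ph_k\,d\nu_k=0,\qquad\int\ph_k^2\,d\nu_k=\delta_k,\label{orth}\\
\int q\,(P_{k+2}-P_k)\,d\nu_{k+2}=-\frac1{1+\delta_k}\int qP_k\ph_k^2\,d\nu_k.\label{incr}
\end{gather}
Moreover $\|P_{k+2}-P_k\|\le C\delta_k$, where $C$ depends only on $s$, $K$ and a lower bound for $h_0$. The sequences $h_k$, $P_{2k}$ and $P_{2k+1}$ converge.
\end{lemma}
\begin{proof}
Since $P_{k+1}-P_k$ has degree less than $s$, we have $\int P_kP_{k+1}\,d\nu_k=h_k$. Next,
\[
\int qP_k\ph_k\,d\nu_k=\int qP_{k+1}\,d\nu_{k+1}-\int qP_k\,d\nu_k=0,\qquad \int(1+\ph_k)^2d\nu_k=\frac{h_{k+1}}{h_k}.
\]
This proves \eqref{orth}, and the formula for $\nu_{k+2}$ follows from \eqref{dyn}. Expanding $(1+\ph_k)^2$ in $\int qP_k\,d\nu_{k+2}$ gives \eqref{incr}.

The sequence $h_k$ is nondecreasing and bounded, so $\sum\delta_k<\infty$. Consider the probability measures on $K$ for which every monic polynomial of degree $s$ has squared norm at least $h_0$. They form a weakly compact set, and each has more than $s$ support points. Hence $\int q^2d\nu_k\ge c\|q\|^2$ with $c>0$ independent of $k$. Taking $q=P_{k+2}-P_k$ in \eqref{incr} gives the stated bound, and convergence follows.
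\end{proof}

By \eqref{orth}, the normalized gradients at iterations $k$ and $k+2$ differ by $O(\sqrt{\delta_k})$. In finite dimension, convergence of their squared components therefore implies convergence of the components. This is the equivalence mentioned in the introduction.

\begin{lemma}\label{lem:limit}
Let $h=\lim h_k$, $P=\lim P_{2k}$, $Q=\lim P_kP_{k+1}$ and $Z=\{\la\in K:Q(\la)=h\}$. Then $|Q|\le h$ on $K$. Every limit point $\nu$ of $(\nu_{2k})$ is carried by $Z$ and satisfies $\int qP\,d\nu=0$ and $\int\la^sP\,d\nu=h$. The set $Z$ has at least $s+1$ points. If it has exactly $s+1$, the run has the Forsythe property.
\end{lemma}
\begin{proof}
Suppose that $|Q|>h$ at a point of $K$. A small neighbourhood of this point has positive mass for every $\nu_k$, because $K$ has no isolated points. By Lemma \ref{lem:basic} this mass would eventually grow geometrically, which is impossible.

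The statements on $\nu$ follow by passing to the limit, since $\delta_k\to0$. If $\nu$ had at most $s$ atoms, a monic polynomial $W$ of degree $s$ would vanish on them, contradicting $\int WP\,d\nu=h$. If $Z$ has $s+1$ points, the numbers $\nu(\{z\})P(z)$, $z\in Z$, solve a nonsingular Vandermonde system. As $P\ne0$ on $Z$, the limit point is unique. The odd sequence then converges by \eqref{dyn}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We begin with spectra that have no gap.

\begin{theorem}\label{thm:interval}
Let $s\ge1$ and let $\nu_0$ have support $[\mu,L]$. Then the run has the Forsythe property. Both limit measures have exactly $s+1$ atoms, among them $\mu$ and $L$. The limit $\vartheta=\lim\|g^k\|^{1/k}$ exists and, with $\zeta=(L+\mu)/(L-\mu)$,
\[
T_s(\zeta)^{-2}\le T_{2s}(\zeta)^{-1/2}\le\vartheta\le T_s(\zeta)^{-1}.
\]
\end{theorem}
\begin{proof}
The polynomial $Q-h$ has degree $2s$ and is nonpositive on $[\mu,L]$, so its zeros in $(\mu,L)$ are multiple. Thus $Z$ has at most $s+1$ points, with equality only if it contains $\mu$ and $L$. Lemma \ref{lem:limit} and its proof give the first two claims.

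We have $\|g^{k+2}\|/\|g^k\|=\sqrt{h_kh_{k+1}}/|P_k(0)P_{k+1}(0)|$, so $\vartheta^2=h/|Q(0)|$. Since $|Q|\le h$ on $[\mu,L]$, the extremal property of Chebyshev polynomials gives $|Q(0)|\le hT_{2s}(\zeta)$. Also $T_{2s}=2T_s^2-1\le T_s^4$. The last inequality is the usual Chebyshev bound for $s$ steps of conjugate gradient.
\end{proof}

As $\kappa=L/\mu\to\infty$, the exponent $-\log\vartheta$ lies, to leading order, between $8/\kappa$ and $16/\kappa$ for ME, and between $2/\kappa$ and $4/\kappa$ for steepest descent. On these problems, the asymptotic advantage of ME therefore stays bounded as the conditioning deteriorates.

ME tolerates some gaps. For a gap $(\alpha,\beta)$ of $K$, put $F_{\alpha\beta}(\la)=(\la-\mu)(\la-\alpha)(\la-\beta)(\la-L)$, and define
\[
\chi(K)=\min_{\text{gaps }(\alpha,\beta)}\ \frac{\max_K|F_{\alpha\beta}|}{\min\big\{\max_{[\mu,\alpha]}|F_{\alpha\beta}|,\ \max_{[\beta,L]}|F_{\alpha\beta}|\big\}},
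\]
with $\chi(K)=\infty$ if there is no gap.

\begin{theorem}\label{thm:chi}
If $\chi(K)>2$, every run of ME with spectral support $K$ has the Forsythe property.
\end{theorem}
\begin{proof}
Suppose that a run does not have it. By Lemma \ref{lem:limit}, the quartic $Q-h$ has four distinct zeros in $K$ and is nonpositive on $K$. Hence $Q-h=F_{\alpha\beta}$ for some gap, and $\max_K|F_{\alpha\beta}|\le2h$. At the two zeros of $P$ we have $F_{\alpha\beta}=-h$, so they lie in $(\mu,\alpha)\cup(\beta,L)$. If they lay in the same interval, $P$ would be positive on $Z$, contradicting $\int P\,d\nu=0$. Thus $|F_{\alpha\beta}|$ reaches $h$ on both intervals, and $\chi(K)\le2$.
\end{proof}

\section{Persistent oscillation across a gap}\label{sec:osc}

\subsection{Main theorem}

\begin{definition}
Let $s\ge2$. A monic polynomial $F$ of degree $2s$ with real zeros $u_1<u_2\le u_3<u_4\le\dots\le u_{2s-1}<u_{2s}$ is \emph{resonant} for $K$ if, for some $h>0$:
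\begin{description}
\item[R1] $-2h<F\le0$ on $K$;
\item[R2] the minimum of $F$ on each $[u_{2l-1},u_{2l}]$ is less than $-h$;
\item[R3] $K$ contains $u_1$, $u_{2s}$, both points of one pair $u_{2l}<u_{2l+1}$, and exactly one point of every other set $\{u_{2l},u_{2l+1}\}$. Double zeros of $F$ are interior points of $K$.
\end{description}
The distinguished pair in R3 bounds a gap of $K$, which we call the \emph{active gap}.
\end{definition}

We use two known facts on unions $K'$ of $m\ge2$ disjoint intervals; see \cite[Section 2]{Tot} or \cite[Sections 5.5, 5.6]{Sim}. First, the masses that the equilibrium measure gives to the first $m-1$ intervals are $C^1$ functions of the endpoints, with Jacobian of rank $m-1$. Second, if all the masses are multiples of $1/s$, then $K'=\{z\in\mathbb C:T(z)\in[-1,1]\}$ for a real polynomial $T$ of degree $s$.

\begin{lemma}\label{lem:exist}
A resonant polynomial of degree $2s$ exists in each of the following cases:
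(a) $s=2$ and $\chi(K)<2$;
(b) $K$ is any band set with a gap, and $s$ belongs to a suitable infinite set depending on $K$;
(c) $s\ge2$ and $K=\{\la:|2T_s(\la-2)|\le1\}$.
\end{lemma}
\begin{proof}
For (a), take a gap attaining $\chi(K)$ and $F=F_{\alpha\beta}$. Choose $h$ strictly between half the numerator and the denominator of the ratio.

For (b), Dirichlet's approximation theorem gives infinitely many $s$ for which the equilibrium masses of $K$ are within $o(1/s)$ of multiples of $1/s$. By the two facts, there is a set $K'=T^{-1}([-1,1])$, with $\deg T=s$, whose endpoints are within $o(1/s)$ of those of $K$. Choose $D>0$ so that $F_0=D(T^2-1)$ is monic. Its zeros $v_1<v_2\le v_3<\dots<v_{2s}$ are real, $K'$ is the union of the intervals $[v_{2l-1},v_{2l}]$, and $F_0$ has minimum $-D$ on each of them.

Let $\psi$ be the piecewise affine map sending the endpoints of $K'$ to those of $K$. Its slopes are $1+o(1/s)$. Hence $F(\la)=\prod_l(\la-\psi(v_l))$ satisfies, uniformly on $K'$,
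\[
F(\psi(\la))=(1+o(1/s))^{2s}F_0(\la)=(1+o(1))F_0(\la).
\]
For large $s$, R1 and R2 hold with $h=3D/4$. In every gap but one, move the zero of $F$ at the left endpoint slightly into the gap. This preserves R1 and R2 and gives R3. The same construction proves (c), with $T(\la)=2T_s(\la-2)$ and $\psi$ the identity.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that the band set $K$ has a resonant polynomial of degree $2s$. Then there are $\epsilon_0>0$ and a probability measure $\nu_*$, with bounded density and support $K$, with the following property. Let $\rho:K\to\mathbb R$ be $1$-Lipschitz with $|\rho-1|\le\epsilon_0$, and let $\nu_0$ be proportional to $\rho\,\nu_*$. Then
\[
\liminf_{k\to\infty}\nu_{2k}(I)=0<\limsup_{k\to\infty}\nu_{2k}(I)
\]
for every sufficiently small neighbourhood $I$ of either endpoint of the active gap. In particular, the run does not have the Forsythe property.
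\end{theorem}

Together with Theorem \ref{thm:interval} and Lemma \ref{lem:exist}, this gives the results announced in the introduction.

\begin{corollary}
Let $K$ be a band set. All runs with spectral support $K$ have the Forsythe property for all $s$ if and only if $K$ is an interval. If $K$ has a gap, there are counterexamples for infinitely many $s$. If $\chi(K)<2$, there are counterexamples for ME. For every $s\ge2$ there are counterexamples on some band set.
\end{corollary}

The rest of this section proves Theorem \ref{thm:main}.

\subsection{A segment of two-cycles}

Fix a resonant $F$, with constant $h_*$. It has $N=s+2$ distinct zeros in $K$, the \emph{nodes} $\mu=z_1<\dots<z_N=L$. Let $(z_j,z_{j+1})$ be the active gap. By R2, $F+h_*$ has two simple zeros $y_l<y_l'$ in each $(u_{2l-1},u_{2l})$. Put $P_*=\prod(\la-y_l)$ and $R_*=\prod(\la-y_l')$. Exactly one pair $y_l,y_l'$ lies between any two consecutive nodes, except that none lies in the active gap.

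A \emph{triple} $\gamma=(P_0,P_1,h)$ consists of two monic polynomials of degree $s$ and a positive number. The triple of a measure $\nu_0$ is $(P_0,P_1,h_0)$ from \eqref{dyn}. Let $\gamma_*=(P_*,R_*,h_*)$. We consider parameters $\xi=(\gamma,\la_1,\dots,\la_N)$ in a small neighbourhood of $\xi_*=(\gamma_*,z_1,\dots,z_N)$.

Given $\xi$, subtract from $P_0P_1$ the polynomial of degree at most $s+1<2s$ that interpolates $P_0P_1-h$ at the $\la_i$. The result has simple real zeros, so it factors as $PR$ with monic $P,R$ close to $P_*,R_*$. These factors are smooth in $\xi$, and
\begin{equation}\label{model}
P(\la_i)R(\la_i)=h,\qquad\|P-P_0\|+\|R-P_1\|=O\big(\max_i|P_0(\la_i)P_1(\la_i)-h|\big).
\end{equation}
Let $\pi(\la)=\prod_i(\la-\la_i)$. For $t\in(\la_j,\la_{j+1})$ define
\begin{gather*}
\theta=\log\frac{t-\la_j}{\la_{j+1}-t},\qquad
\omega=\frac{dt}{d\theta}=\frac{(t-\la_j)(\la_{j+1}-t)}{\la_{j+1}-\la_j}\asymp e^{-|\theta|},\qquad p=\frac{\pi(t)}\omega,\\
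w_i=\frac{(\la_i-t)R(\la_i)}{\pi'(\la_i)},\qquad
\tilde w_i=\frac{(\la_i-t)P(\la_i)}{\pi'(\la_i)},\qquad
e_i=\frac\omega{t-\la_i},\\
M=\frac{P(t)R(t)}{p^2},\qquad
G_i=\frac{P(\la_i)R(t)+R(\la_i)P(t)}{p\,\pi'(\la_i)}.
\end{gather*}
In the mechanical picture, $\theta$ is the position, $M$ is the mass, and $G_i$ describes the force coming from node $i$.

Except for $\theta$, these quantities extend smoothly to $t\in[\la_j,\la_{j+1}]$, with $p\ne0$ and $M>0$. As functions of $(\theta,\xi)$, their $\theta$-derivatives are therefore $O(\omega)$. Note also that $e_j-e_{j+1}=1$ and $w_ie_i=O(\omega)$. Below we identify a function with its vector of values at the $\la_i$.

\begin{lemma}\label{lem:model}
\begin{enumerate}
\item[(a)] The vectors $w$ and $\tilde w$ are probability vectors, and $\sum w_i\delta_{\la_i}$ has triple $(P,R,h)$. We have $w_j\asymp t-\la_j$, $w_{j+1}\asymp\la_{j+1}-t$, $w_i\asymp1$ for the other $i$, and $\tilde w_i\asymp w_i$.
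\item[(b)] For the weights $w$, $\mathbb R^N$ is the orthogonal sum of the constants, the line spanned by $e$, and the space $\{qP\}$. The same holds for $\tilde w$ and $\{qR\}$. For any $S\in\mathbb R^N$, the coefficients of $e$ in its two decompositions add up to $\sum_iS_iG_i/M$.
\item[(c)] $\sum_ie_i^2G_i/M-2(e_j^2-e_{j+1}^2)=-\partial_\theta\log M$.
\item[(d)] On $[\la_j,\la_{j+1}]$ we have $G_1>0>G_N$, and $G_1/|G_N|$ is strictly decreasing in $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\deg\psi<N$, Lagrange interpolation shows that $\sum_i\psi(\la_i)/\pi'(\la_i)$ is the coefficient of $\la^{s+1}$ in $\psi$, and that
\begin{equation}\label{lagr}
\sum_i\frac{\psi(\la_i)}{(t-\la_i)\pi'(\la_i)}=\frac{\psi(t)}{\pi(t)}.
\end{equation}

(a) By the position of the zeros, $P(\la_i)/\pi'(\la_i)$ and $R(\la_i)/\pi'(\la_i)$ are positive for $i>j$ and negative for $i\le j$. This gives the signs and sizes of the weights. They sum to one because $(\la-t)R$ and $(\la-t)P$ are monic of degree $s+1$. By \eqref{model},
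\begin{equation}\label{wP}
w_iP(\la_i)=\tilde w_iR(\la_i)=\frac{h(\la_i-t)}{\pi'(\la_i)},\qquad \frac{w_iP(\la_i)^2}{h}=\tilde w_i.
\end{equation}
Hence $\sum_iw_iP(\la_i)\la_i^l$ is $0$ for $l<s$ and $h$ for $l=s$, and likewise for $\tilde w$ and $R$.

(b) Since $w_ie_i=-\omega R(\la_i)/\pi'(\la_i)$, the vector $e$ is orthogonal to the constants and to each $qP$. The constants are orthogonal to $qP$ by (a), and the dimensions add up to $N$. By \eqref{lagr},
\begin{equation}\label{enorm}
\sum_iw_ie_i^2=-\omega R(t)/p .
\end{equation}
The coefficient of $e$ is thus $\frac p{R(t)}\sum_iS_iR(\la_i)/\pi'(\la_i)$. Exchange $P$ and $R$, and add.

(c) Differentiating \eqref{lagr} gives $\sum_ie_i^2\psi(\la_i)/\pi'(\la_i)=-\omega^2(\psi/\pi)'(t)$. With $\psi=P$ and $\psi=R$ we obtain $\sum_ie_i^2G_i/M=-\partial_\theta\log\big(P(t)R(t)/\pi(t)^2\big)$. Moreover $e_j^2-e_{j+1}^2=e_j+e_{j+1}=\partial_\theta\log\omega$.

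(d) With $r=P/R$ we have
\[
G_i=\frac{R(\la_i)}{\pi'(\la_i)}\cdot\frac{R(t)}p\cdot\big(r(\la_i)+r(t)\big),
\]
and $R(t)/p<0$ by \eqref{enorm}. The function $r$ is a product of factors $(\la-y)/(\la-y')$ with $y<y'$. Each factor is positive and decreasing on both sides of $[y,y']$, less than $1$ on the left and greater than $1$ on the right. Hence $0<r(\la_1)<1<r(\la_N)$, and $r$ is positive and strictly decreasing on $[\la_j,\la_{j+1}]$. This gives the signs, and shows that $(r(\la_1)+r(t))/(r(\la_N)+r(t))$ is strictly decreasing.
\end{proof}

\subsection{Two iterations near the segment}

Divide $K$ into \emph{cells} $K_i$ by assigning each point to a nearest node. Let $\nu$ have a density and support $K$. Let $\gamma=(P_0,P_1,h)$ be its triple, and put $\ph=P_0P_1/h-1$. Write $\langle\cdot\rangle_i$ for the mean and $\|\cdot\|_i$ for the $L^4$ norm with respect to $\nu$ conditioned on $K_i$. Define
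\[
m_i=\nu(K_i),\qquad\la_i=\langle\la\rangle_i,\qquad\bar\ph_i=\langle\ph\rangle_i,\qquad V_i=\langle(\ph-\bar\ph_i)^2\rangle_i .
\]
This determines $\xi$. If $\xi$ is close to $\xi_*$, we determine $t$ by $w_j/w_{j+1}=m_j/m_{j+1}$. Thus $\theta$ is $\log(m_j/m_{j+1})$ plus a smooth function of $\xi$. Finally, put
\[
a=\bar\ph_j-\bar\ph_{j+1},\qquad Y=a\sqrt M.
\]
The symbol $\Delta$ denotes the change of a quantity over two iterations.

\begin{lemma}\label{lem:step}
Fix $C_0$. Suppose that $\tau>0$ and $\|\xi-\xi_*\|$ are small enough, that $|a|\le C_0\tau$, and that for every $i$
\begin{equation}\label{hyp}
\|\la-\la_i\|_i\le C_0\tau,\qquad\|\ph-\bar\ph_i\|_i\le C_0\tau^{3/2},\qquad\|\la-\la_i\|_i\,\|\ph-\bar\ph_i\|_i\le C_0\tau^3.
\end{equation}
Put $\eta=\tau^2\omega+\tau^3$. Then, uniformly in $\theta\in\mathbb R$,
\begin{gather*}
\|\Delta\gamma\|=O(a^2\omega+\max_iV_i+\tau^4),\qquad\|\Delta\xi\|=O(\eta),\\
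\Delta\theta=2a+O(\tau^2),\qquad\Delta Y=M^{-1/2}\sum_iV_iG_i+O(\tau\eta).
\end{gather*}
\end{lemma}
\begin{proof}
We use the notation of Section \ref{sec:method} with $\nu_0=\nu$. The test polynomials $q$ and $\psi$ have bounded coefficients. Put $\tau_0=\tau+\max_i|\bar\ph_i|$, which is small because $\xi$ is close to $\xi_*$. Since $\ph(\la_i)=\bar\ph_i+O(\tau^2)$, \eqref{model} gives $P=P_0+O(\tau_0)$ and $R=P_1+O(\tau_0)$.

\emph{Step 1: the masses.} By orthogonality, $\sum_im_iP(\la_i)\la_i^l$ is $O(\tau_0)$ for $l<s$ and $h+O(\tau_0)$ for $l=s$. These $s+1$ equations have uniformly full rank, and their exact solutions form the line $\{w(t'):t'\in\mathbb R\}$. Hence $m=w(t')+O(\tau_0)$ for some $t'$. Since $m_j,m_{j+1}\ge0$, we may take $t'\in[\la_j,\la_{j+1}]$.

On this interval $w_j+w_{j+1}\asymp1$, and the derivative of $w_j/(w_j+w_{j+1})$ is bounded away from zero. Thus $t'=t+O(\tau_0)$. The ratio $m_j/m_{j+1}$ is matched exactly and the other weights are bounded below, so the errors are relative:
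\[
m_i=w_i(1+O(\tau_0))\quad\text{for all }i.
\]

\emph{Step 2: the means of $\ph$.} By \eqref{orth} and Step 1,
\[
\sum_iw_i\bar\ph_i=O(\tau_0^2),\qquad\sum_iw_i\bar\ph_i\,q(\la_i)P(\la_i)=O(\tau_0^2),\qquad\bar\ph_j-\bar\ph_{j+1}=a.
\]
Without the errors, $ae$ solves these $N$ equations. Their matrix is invertible for every $t\in[\la_j,\la_{j+1}]$. Indeed, let $v$ be in its kernel. The vector $\big((\la_i-t)v_i/\pi'(\la_i)\big)_i$ annihilates $R$ and every $q$, hence all polynomials of degree at most $N-2$. So $(\la_i-t)v_i$ does not depend on $i$. This makes $v$ a multiple of $e$, also at the endpoints, and $v_j=v_{j+1}$ forces $v=0$.

By compactness, $\bar\ph_i=ae_i+O(\tau_0^2)$. As $\tau_0$ is small, this implies $\tau_0=O(\tau)$, and so
\[
\bar\ph_i=ae_i+O(\tau^2),\qquad m_i=w_i(1+O(\tau)).
\]

\emph{Step 3: the first three estimates.} We have
\[
\delta_0=\sum_im_i(\bar\ph_i^2+V_i)=O(a^2\omega+\max_iV_i+\tau^4)=O(\eta).
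\]
By Lemma \ref{lem:basic}, $\ph_1=\ph+O(\delta_0)$, whence $\delta_1=O(\delta_0)$ and $\|\Delta\gamma\|=O(\delta_0)$. On each cell, two iterations reweight the measure by
\begin{equation}\label{rew}
(1+\ph)^2=(1+\bar\ph_i)^2+2(1+\bar\ph_i)(\ph-\bar\ph_i)+(\ph-\bar\ph_i)^2.
\end{equation}
With \eqref{hyp}, this gives $\Delta\la_i=O(\tau^3)$ and $\Delta\log(m_j/m_{j+1})=2a+O(\tau^2)$. The estimates for $\Delta\xi$ and $\Delta\theta$ follow.

\emph{Step 4: the change of the polynomials.} Put $S_i=a^2e_i^2+V_i$. Since $w_ie_i=O(\omega)$, Step 2 gives $w_iS_i=O(\eta)$ and $m_i\langle\ph^2\rangle_i=w_iS_i+O(\tau\eta)$. By \eqref{hyp},
\[
m_i\langle|\la-\la_i|\ph^2\rangle_i=O\big(\tau m_i(\bar\ph_i^2+\tau^3)\big)=O(\tau\eta).
\]
Using also \eqref{wP} and $\ph_1=\ph+O(\eta)$, we obtain
\begin{equation}\label{source}
\int\psi\ph^2d\nu_0=\sum_iw_i\psi(\la_i)S_i+O(\tau\eta),\qquad
\int\psi\ph_1^2\,d\nu_1=\sum_i\tilde w_i\psi(\la_i)S_i+O(\tau\eta).
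\end{equation}
The polynomials $D=P_2-P_0$ and $\tilde D=P_3-P_1$ are $O(\eta)$. The moments of $\nu_2$ and $\nu_3$ are within $O(\tau)$ of those of $w$ and $\tilde w$. Hence \eqref{incr} becomes
\[
\sum_iw_iq(\la_i)\big(D(\la_i)+P(\la_i)S_i\big)=O(\tau\eta),
\]
and the same holds for $\tilde w,\tilde D,R$. These systems for $D$ and $\tilde D$ are uniformly invertible, since $s$ of the weights are bounded below.

By \eqref{wP}, the first system without its error says that $-D/P=-DR/h$ is the $\tilde w$-orthogonal projection of $S$ onto $\{qR\}$. The second says that $-\tilde D/R$ is the $w$-orthogonal projection of $S$ onto $\{qP\}$. By \eqref{source} with $\psi=1$, the constant components of $S$ are $\delta_1$ and $\delta_0$, up to $O(\tau\eta)$. Lemma \ref{lem:model}(b) now gives
\[
(\ph_2-\ph)(\la_i)=\frac{D(\la_i)}{P(\la_i)}+\frac{\tilde D(\la_i)}{R(\la_i)}-\delta_0-\delta_1+O(\tau\eta)
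=-2S_i+\frac{e_i}M\sum_lS_lG_l+O(\tau\eta).
\]

\emph{Step 5: the change of $Y$.} The new mean of $\ph_2-\ph$ on $K_i$ is its value at $\la_i$ plus $O(\tau\eta)$. By \eqref{rew}, the mean of $\ph$ itself increases by $2V_i+O(\tau^4)$. Therefore
\[
\Delta\bar\ph_i=-2a^2e_i^2+\frac{e_i}M\sum_lS_lG_l+O(\tau\eta).
\]
Subtract the case $i=j+1$ from the case $i=j$ and use Lemma \ref{lem:model}(c):
\[
\Delta a=-a^2\partial_\theta\log M+\frac1M\sum_lV_lG_l+O(\tau\eta).
\]
In particular $\Delta a=O(\eta)$. By Step 3, $\Delta\sqrt M=a\sqrt M\,\partial_\theta\log M+O(\eta)$. In $\Delta(a\sqrt M)$ the two terms containing $\partial_\theta\log M$ cancel, which proves the last estimate.
\end{proof}

\subsection{The size of the force}

We now choose densities for which the variances $V_1$ and $V_N$ dominate and decay slowly. Fix $c_1,c_N>0$. Put $\Omega(\la)=\exp(-c_i/(\la-z_i)^2)$ on $K_i$ for $i\in\{1,N\}$, and $\Omega=1$ on the other cells. From now on, constants may depend on $K,F,h_*,c_1,c_N$, but not on $n_0$, $n$ or $\rho$.

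\begin{lemma}\label{lem:laplace}
Let $n_0$ be large and $n\ge n_0$. Let $\gamma_0=\gamma_*,\gamma_1,\dots,\gamma_n$ be triples such that
\begin{equation}\label{drift}
\|\gamma_m-\gamma_n\|\le\max\{m,n_0\}^{-0.32}\qquad(0\le m\le n).
\end{equation}
Let $Q_m$ be the product of the two polynomials in $\gamma_m$, let $h$ be the last entry of $\gamma_n$, and put $\ph=Q_n/h-1$. Suppose that on each cell the density of $\nu$ is a positive multiple of $\rho\,\Omega\prod_{m<n}Q_m^2$, where $\rho:K\to[1/2,2]$ is $1$-Lipschitz. Then
\[
\la_i-z_i=O\big(n^{-1/3}+\max_{m<n}\|\gamma_m-\gamma_*\|\big),\qquad\|\la-\la_i\|_i=O(n^{-1/2}),
\]
and \eqref{hyp} holds with $\tau=n^{-0.44}$ and a fixed $C_0$. Moreover,
\[
V_i=\sigma_in^{-4/3}+O(n^{-1.64}).
\]
Here $\sigma_i=0$ for $1<i<N$. For $i\in\{1,N\}$, $\sigma_i$ is $c_i^{1/3}$ times a smooth positive function of $\gamma_n$.
\end{lemma}
\begin{proof}
All $Q_m$ are close to $F+h_*$, and by \eqref{drift} the average of $\|Q_m-Q_n\|$ over $m<n$ is $O(n^{-0.32})$. By R1, $|F+h_*|$ attains its maximum on the closure of $K_i$ only at $z_i$. Hence
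\[
\Phi(\la)=-2\sum_{m<n}\log|Q_m(\la)/Q_m(z_i)|
\]
is at least $cn$ on the part of $K_i$ outside a small fixed neighbourhood of $z_i$. In the three cases below, that part contributes exponentially small errors. Inside the neighbourhood, the derivatives of $\Phi$ are $O(n)$.

\emph{A simple zero $z_i$ of $F$, with $1<i<N$.} Then $z_i$ is an endpoint of an interval of $K$, and $\Phi\asymp n|\la-z_i|$. Hence $\|\la-z_i\|_i=O(1/n)$, which gives all the claims.

\emph{A double zero $z_i$ of $F$.} Then $\Phi''\asymp n$, and the minimizer $\hat\la$ of $\Phi$ is within $O(\max_{m<n}\|\gamma_m-\gamma_*\|)$ of $z_i$. Thus $\|\la-\hat\la\|_i=O(n^{-1/2})$. The equation $\sum_{m<n}(Q_m'/Q_m)(\hat\la)=0$ gives $\ph'(\hat\la)=O(n^{-0.32})$. By Taylor's formula, $\|\ph-\bar\ph_i\|_i=O(n^{-0.82})$. The claims follow, since $\tau^3=n^{-1.32}$.

\emph{An outer node, $i\in\{1,N\}$.} Use the variable $d=|\la-z_i|$, and put $\Psi=c_i/d^2+\Phi$ and $b_i=2|Q_n'(z_i)/Q_n(z_i)|$. Then $\Phi'(d)=nb_i(1+O(d+n^{-0.32}))$. Hence the minimizer $\hat d$ of $\Psi$ satisfies
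\[
\hat d=\Big(\frac{2c_i}{nb_i}\Big)^{1/3}\big(1+O(n^{-0.32})\big),\qquad
\Psi''(\hat d)=\frac{3nb_i}{\hat d}\big(1+O(n^{-0.32})\big).
\]
On $[\hat d/2,2\hat d]$ we have $\Psi''\asymp n^{4/3}$ and $\Psi'''=O(n^{5/3})$. Outside this interval, $\Psi$ increases away from $\hat d$ with slope at least $cn$.

In the variable $u=(d-\hat d)\Psi''(\hat d)^{1/2}$, the difference $\Psi-\Psi(\hat d)$ is therefore $u^2/2+O(n^{-1/3}|u|^3)$ on that interval, and at least $c\min\{u^2,n^{1/3}|u|\}$ throughout. The factor $\rho$ varies by $O(n^{-2/3}|u|)$. So each fixed moment of $u$ differs from the standard Gaussian one by $O(n^{-1/3})$. It follows that $\|\la-\la_i\|_i$ and $\|\ph-\bar\ph_i\|_i$ are $O(n^{-2/3})$, and that
\[
V_i=\frac{\ph'(z_i)^2}{\Psi''(\hat d)}\big(1+O(n^{-1/3})\big)
=\tfrac13(2c_i)^{1/3}\ph'(z_i)^2\,b_i^{-4/3}n^{-4/3}+O(n^{-1.64}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

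\emph{Step 1: the potential.} Put $G=\sigma_1G_1+\sigma_NG_N$, a function of $(\theta,\xi)$. Choose $c_1,c_N$ so that $G(0,\xi_*)=0$. By Lemma \ref{lem:model}(d) and continuity, there is $c>0$ such that, for $\xi$ near $\xi_*$,
\begin{equation}\label{restore}
G\ge c\quad\text{for }\theta\le-1,\qquad G\le-c\quad\text{for }\theta\ge1 .
\end{equation}
Integrating at fixed $\xi$, define
\[
U=-\frac12\int_0^\theta G\,d\theta',\qquad X=\frac12\int_0^\theta\sqrt M\,d\theta'.
\]
Then $U\ge c|\theta|/2-C$. The functions $U$, $X$ and their $\xi$-derivatives are $O(|\theta|)$. Since $G$ and $M$ approach their limits exponentially fast as $\theta\to\pm\infty$,
\begin{equation}\label{virial0}
XG/\sqrt M=-U+O(1).
\end{equation}

Let $n_0$ be large. We count pairs of iterations starting from $n_0$, so that time $n\ge n_0$ refers to the measure $\nu_{2(n-n_0)}$, with triple $\gamma_n$. For $m<n_0$ we set $\gamma_m=\gamma_*$. At time $n$ put
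\[
\eps=n^{-4/3},\qquad\tau=n^{-0.44},\qquad E=\tfrac12Y^2+\eps U.
\]
We will show that $E\asymp n^{-8/9}$ for all $n\ge n_0$.

\emph{Step 2: the initial measure.} On each cell, let the density of $\nu_*$ be a multiple of $\Omega\,(F+h_*)^{2n_0}$. The cell means $\la_i$ do not depend on these multiples. Lemma \ref{lem:laplace}, with all triples equal to $\gamma_*$, shows that $\la_i=z_i+O(n_0^{-1/3})$ and that the variance of $\la$ on each cell is $O(1/n_0)$.

Form $P$, $R$ and $w$ from the parameters $(\gamma_*,\la_1,\dots,\la_N)$ and $\theta=n_0^{4/9}$. Choose the multiples so that $\nu_*(K_i)=w_i$. The moments of $\nu_*$ are within $O(1/n_0)$ of those of $\sum w_i\delta_{\la_i}$, whose triple is $(P,R,h_*)$. The Gram systems that determine a triple from the moments are uniformly invertible here. So the triple of $\nu_*$ is $(P,R,h_*)+O(1/n_0)$. Consequently $a=O(1/n_0)$, $\theta=n_0^{4/9}+O(1)$, and
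\begin{equation}\label{init}
\|\gamma_{n_0}-\gamma_*\|=O(n_0^{-1/3}),\qquad E_{n_0}\asymp n_0^{-8/9}.
\end{equation}
By continuity, \eqref{init} remains true for $\nu_0$ proportional to $\rho\nu_*$, if $\epsilon_0\le1/2$ is small enough in terms of $n_0$.

\emph{Step 3: the induction hypothesis.} We prove by induction that \eqref{drift} and
\begin{equation}\label{window}
n^{-0.9}\le E_n\le n^{-0.88}
\end{equation}
hold for all $n\ge n_0$. For $n=n_0$ this follows from \eqref{init}. Assume both up to time $n$. The following estimates then hold at each of these times.

By \eqref{dyn}, the measure has the form required in Lemma \ref{lem:laplace}, and $\xi$ is close to $\xi_*$. By \eqref{window} and the lower bound on $U$,
\[
|Y|+|a|=O(\tau),\qquad|\theta|+|X|=O(E/\eps)=O(n^{0.46}).
\]
Lemmas \ref{lem:step} and \ref{lem:laplace} therefore give
\begin{equation}\label{osc}
\begin{gathered}
\Delta\theta=2a+O(\tau^2),\qquad\Delta Y=\eps G/\sqrt M+O(\tau\eta+n^{-1.64}),\\
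\|\Delta\gamma\|=O(a^2\omega+\eps),\qquad\|\Delta\xi\|=O(\eta).
\end{gathered}
\end{equation}
If $\eps U\le E/2$, then $Y^2\ge n^{-0.9}$. Otherwise $|\theta|\ge n^{0.4}$ and $\omega\le\tau$. In both cases,
\begin{equation}\label{eta}
\eta=O(n^{0.02}a^2\omega+n^{-1.32}).
\end{equation}

\emph{Step 4: the polynomials move little.} The bounded function $\ell(\theta)=1/(1+e^{-\theta})$ has $\ell'\asymp\omega$ and $\ell''=O(\omega)$. By \eqref{osc},
\[
\Delta\big(Y\ell(\theta)\big)\ge ca^2\omega-C\big(|a|\omega\tau^2+\eps+\tau\eta\big)\ge\tfrac c2a^2\omega-C'\eps,
\]
where we used Young's inequality, \eqref{eta} and $\tau^4\le\eps$. Summing from time $m\ge n_0$ to time $n$ gives
\begin{equation}\label{sum}
\sum_{l=m}^na_l^2\omega_l=O(m^{-1/3}).
\end{equation}
Hence $\|\gamma_m-\gamma_{n+1}\|=O(m^{-1/3})$. Together with \eqref{init}, this proves \eqref{drift} at time $n+1$ if $n_0$ is large. Applying \eqref{eta} and \eqref{sum} on dyadic blocks also gives
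\begin{equation}\label{sumeta}
\sum_{l=n_0}^nl^{0.02}\eta_l=O(n_0^{-0.29}).
\end{equation}

\emph{Step 5: the energy.} By \eqref{osc},
\[
\Delta(Y^2/2)=\eps aG+O(\tau^2\eta+n^{-2.08}),\qquad
\eps\,\Delta U=-\eps aG+O(\eps\tau^2+\eps|\theta|\eta).
\]
The last error is $O(\tau^2\eta)$. Taking into account the decrease of $\eps$, we get
\begin{equation}\label{dE}
\Delta E=-\frac4{3n}\,\eps U+O(\tau^2\eta+n^{-2.08}).
\end{equation}
Since $|\theta|\omega$ is bounded, $|\theta|\eta=O(n^{-0.86})$, and so $\Delta X=Y+O(n^{-0.86})$. With \eqref{osc} and \eqref{virial0}, this yields
\begin{equation}\label{virial}
\Delta(XY)=Y^2-\eps U+O(n^{-1.18}).
\end{equation}
Define the corrected energy
\[
H=E-\frac4{9n}XY.
\]
We have $|XY|/n=O(E\tau/(n\eps))=O(En^{-0.1})$, so $H=E(1+O(n^{-0.1}))$. By \eqref{dE} and \eqref{virial}, this comparison also holds at time $n+1$. In $\Delta H$ the main terms combine as
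\[
-\frac4{3n}\eps U-\frac4{9n}(Y^2-\eps U)=-\frac8{9n}E.
\]
Dividing by $H$ and using \eqref{window}, we find
\[
\frac{\Delta H}H=-\frac8{9n}+O(n^{0.02}\eta+n^{-1.1}).
\]
By \eqref{sumeta}, these errors add up to $O(n_0^{-0.1})$. Therefore
\[
E_{n+1}=\big(1+O(n_0^{-0.1})\big)\,E_{n_0}\Big(\frac{n+1}{n_0}\Big)^{-8/9}\asymp(n+1)^{-8/9}.
\]
Since $0.88<8/9<0.9$, \eqref{window} holds at time $n+1$ if $n_0$ is large. The induction is complete.

\emph{Step 6: the oscillation.} Suppose that $\theta_n\ge1$ for all large $n$. Sum the formula for $\Delta Y$ from $n$ to infinity, using \eqref{restore}, \eqref{sumeta} and $Y\to0$. This gives $Y_n\ge cn^{-1/3}-O(n^{-0.44})$, which contradicts $Y_n=O(n^{-0.44})$. In the same way, $\theta_n\le-1$ cannot hold for all large $n$. Since $\Delta\theta\to0$, the sequence visits $(-1,1)$ infinitely often.

Fix $B\ge2$. If $n$ is large and $|\theta_n|\le B$, then $Y_n^2\ge E_n\asymp n^{-8/9}$. By \eqref{osc}, $Y_{n+1}$ and $\Delta\theta_n$ then have the sign of $Y_n$, and $|\Delta\theta_n|\ge cn^{-4/9}$. Each late stay in $[-B,B]$ is thus monotone and finite. A stay that meets $(-1,1)$ must cross the whole of $[-B,B]$. As $B$ is arbitrary,
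\[
\liminf\theta_n=-\infty,\qquad\limsup\theta_n=+\infty .
\]
We have $m_j\asymp t-\la_j$ and $m_{j+1}\asymp\la_{j+1}-t$, so each of these masses has lower limit zero and positive upper limit. By the first case in the proof of Lemma \ref{lem:laplace}, they concentrate at $z_j$ and $z_{j+1}$. This proves the statement on $I$. Testing against a continuous function supported near $z_j$ shows that $\nu_{2k}$ does not converge weakly. \qed

\section{Large random instances}\label{sec:large}

The preceding results describe the large-size limit of random diagonal problems.

\begin{proposition}\label{prop:large}
Let the support of $\nu_0$ be a band set. Take independent samples from $\nu_0$ and, independently, standard Gaussian samples. Use the first $d$ of each as the diagonal of a matrix $A_d$ and as the entries of the initial gradient. Almost surely, for every fixed $k$, the spectral measure of the $k$th gradient tends to $\nu_k$ as $d\to\infty$, and $\|g^k\|/\|g^0\|$ tends to its value for the run started from $\nu_0$.
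\end{proposition}
\begin{proof}
For $k=0$, apply the strong law of large numbers to each moment. The quantities $P_k$ and $h_k$, and the map \eqref{dyn}, are weakly continuous at every measure with more than $s$ support points. Induction on $k$ concludes the proof.
\end{proof}

Suppose that the sampling law has support $[\mu,L]$. Then the bounds of Theorem \ref{thm:interval} hold almost surely when first $d\to\infty$ and then $k\to\infty$. They are asymptotic, and do not concern short runs such as those reported in \cite{ME}.

Suppose instead that we sample from the measure $\nu_*$ of Theorem \ref{thm:main}. There is then a constant $c>0$ with the following property. Almost surely, for any $J$ and all large $d$, the share of $\|g^{2k}\|^2$ carried by eigenvalues near one end of the gap rises above $2c$ and falls below $c$ at least $J$ times. Hence the finite-dimensional convergence theorems for $s=2,3$ admit no dimension-free bound on the number of such oscillations, even for a bounded condition number.

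\section{Concluding remarks}\label{sec:end}

In finite dimension, the validity of Forsythe's conjecture is decided by the restart length. For band spectra, we have shown that it holds for all restart lengths exactly when there is no gap, and that one gap can already make it fail for ME. The oscillation affects only the distribution of the gradient. By Lemma \ref{lem:basic}, the polynomials of the method still converge along each parity, and so does its two-step contraction factor.

Three questions remain open. We have not treated ME in the borderline case $\chi(K)=2$. For a fixed $s\ge3$ we give a sufficient condition for failure, but no matching criterion. Finally, our initial densities vanish to infinite order at $\mu$ and $L$, and the stability that we prove is under Lipschitz reweighting, not under arbitrary small perturbations of $g^0$. We do not know whether ME always has the Forsythe property when the initial density is smooth and bounded away from zero on $K$.

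\end{document}
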